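# Convergence of Abductive Explanation-Based Learning: A Proof from One Step of the Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abductive explanation-based learning (A-EBL) uses greedy set cover to choose among competing explanations of its training examples. The main theorem of Cohen (1992) states that A-EBL is a pac-learning algorithm and bounds its sample complexity. The usual proof of such a theorem bounds the size of the greedy cover, counts the hypotheses of that size, and applies a generalization theorem to them. This paper replaces those three stages by one inequality, $W\le e^{-\epsilon m}+W/2$, which is read off from a single pass through the algorithm's loop. The proof is self-contained. It gives Cohen's theorem with explicit constants and with one logarithmic factor fewer.

**Keywords.** Explanation-based learning, greedy set cover, sample complexity, probably approximately correct learning

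## 1. Introduction

### 1.1. Motivation

An over-general domain theory may explain an example in several ways, some of which lead to incorrect rules. A-EBL (Cohen, 1992) discards the rules that cover negative examples and greedily covers the positive examples with the rest. Cohen's Theorem 4 states that, for a theory with $r$ clauses and an unknown concept of size $n$, A-EBL reaches error $\epsilon$ with confidence $1-\delta$ from

$$O\left(\max\left(\frac1\epsilon\log\frac1\delta,\ \frac{n\log r}{\epsilon}\Bigl(\log\frac{n\log r}{\epsilon}\Bigr)^2\right)\right)$$

examples.

Cohen derives this from the approximation theorem for greedy set cover and a Vapnik-Chervonenkis bound. The simplest earlier route known to us is the one in Kearns and Vazirani (1994, Section 2.3), adapted to rules of unequal size. It uses Occam's razor in place of the Vapnik-Chervonenkis bound. Both arguments follow the whole run of the algorithm in order to place its output in a small hypothesis class.

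The proof given here needs no such class and no approximation ratio. Its idea is that a rule of size $s$ can be chosen in at most $(r+1)^s$ ways, while choosing it shrinks a suitable potential by the larger factor $(3r+3)^s$. All possible next steps together therefore carry a weight of at most $\sum_{s\ge1}3^{-s}=1/2$.

### 1.2. Overview

Section 2 describes rules and the algorithms. Section 3 shows that A-EBL finds a consistent hypothesis and then proves the main result, Theorem 2. It also bounds the sample complexity of EBL/TS, the algorithm against which Cohen measures A-EBL. Related work and remaining questions come last.

## 2. Abductive EBL

### 2.1. Explanations and rules

The setting is Cohen's. A *domain theory* $T$ consists of $r$ Horn clauses, and an *operationality criterion* $\mathcal O$ marks some of its predicates as operational. *Instances* are ground atoms of a fixed goal predicate. Each instance is assumed to have finitely many proofs.

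**Definition 1** *Given a proof tree for an instance $x$, delete everything below the operational goals and label those goals* **nil**. *Label every other node with the clause used there. The resulting ordered tree is an* (abstract explanation) structure *of $x$. Its* size *is its number of nodes.*

Explanation-based generalization turns a structure into a *rule*, as follows. Take a fresh copy of the clause at each node not labeled **nil**. Assign the most general goal atom to the root, and assign the body atoms of each clause to the children of its node. Require the goal at each clause-labeled node to equal the head of that clause, and let $\theta$ be a most general unifier of these equations. The head of the rule is the root goal and its body consists of the goals at the **nil** leaves, all under $\theta$.

A rule *covers* $x$ if some substitution makes its head $x$ and its body provable. We identify a rule $R$ with its structure and write $|R|$ for its size.

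**Lemma 1**

(a) *A rule $R$ covers $x$ if and only if $R$ is a structure of $x$.*

(b) *There are at most $(r+1)^s$ rules of size $s$.*

**Proof:** (a) The solutions of the equations are the instances of $\theta$. So $R$ covers $x$ exactly when some substitution solves the equations, sends the root goal to $x$, and makes the goals at the **nil** leaves provable. A proof of $x$ with structure $R$ supplies such a substitution. Conversely, apply such a substitution to $R$ and attach proofs at the **nil** leaves. This gives a proof of $x$, and its structure is $R$ because substitution does not change predicate symbols.[1]

(b) The label of a node determines its number of children. Hence a structure is determined by its $s$ labels in preorder. ■

### 2.2. The algorithms

A *hypothesis* is a finite set of rules, and it denotes the set of instances that they cover. Given positive and negative examples of an unknown concept, A-EBL proceeds as follows.

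**Algorithm** *A-EBL*:

1. Call a rule a *candidate* if it is a structure of some positive example and covers no negative example.
2. Set $H\leftarrow\emptyset$.
3. While some positive example is not covered by $H$, add to $H$ a candidate $R$ that maximizes
$$\frac{\text{number of uncovered positive examples that }R\text{ covers}}{|R|}.$$
4. Return $H$.

Ties may be broken in any way.[2]

The algorithm EBL/TS scans the positive examples. Whenever it meets one that is not yet covered, it adds a structure of that example to its hypothesis.

## 3. Formal analysis of A-EBL

### 3.1. Competence results

**Definition 2** *The class $\mathcal C^{\exists}_{T,\mathcal O}(n)$ consists of the concepts $C=R_1\cup\dots\cup R_k$, where the $R_i$ are rules and $\sum_i|R_i|\le n$. The subclass $\mathcal C^{1}_{T,\mathcal O}(n)$ consists of those $C$ whose members each have exactly one structure.*

These are Cohen's classes. The further conditions that he lists hold automatically, by Lemma 1(a).

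A hypothesis is *consistent* with a sample if it covers all the positive examples and none of the negative ones. The next lemma is the standard estimate for one greedy step.

**Lemma 2** *Run A-EBL on a sample of $C\in\mathcal C^{\exists}_{T,\mathcal O}(n)$. Whenever $u\ge1$ positive examples are uncovered, it adds a rule $R$ that covers at least $u|R|/n$ of them. In particular, it returns a consistent hypothesis.*

**Proof:** Let $R_i$ cover $c_i$ of the uncovered examples, so that $u\le\sum_i c_i$. If $c_i>0$ then $R_i$ is a candidate, by Lemma 1(a) and because $R_i\subseteq C$. So candidates exist, and the best ratio $\rho$ satisfies $c_i\le\rho|R_i|$ for every $i$. Summing gives $u\le\rho n$, and the chosen rule covers $\rho|R|\ge u|R|/n$ uncovered examples. ■

### 3.2. Convergence results

#### 3.2.1. Preliminary definitions

A sample consists of $m$ instances, drawn independently from a distribution $D$ and labeled by $C$. The *error* of a hypothesis $G$ is $D(G\,\Delta\,C)$. A run *fails* if its output has error greater than $\epsilon$.

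**Definition 3** *An algorithm* pac-learns *a class with* sample complexity $m_0(1/\epsilon,1/\delta,n)$ *if $m_0$ is polynomially bounded and the algorithm fails with probability less than $\delta$ whenever $m>m_0$. This must hold for all $n\ge1$, all concepts of size at most $n$ in the class, all $D$, and all $\epsilon,\delta\in(0,1)$.*

A fixed hypothesis with error greater than $\epsilon$ is consistent with the sample with probability at most $(1-\epsilon)^m\le e^{-\epsilon m}$. So if a learner's output is always consistent, then for every fixed $G$,

$$\Pr[\text{the run fails and returns }G]\le e^{-\epsilon m}.\tag{1}$$

#### 3.2.2. Analysis of EBL/TS and A-EBL

The first theorem implies Cohen's Theorem 3. It serves for comparison and is not used in the analysis of A-EBL.

**Theorem 1** *For all $T$ and $\mathcal O$, EBL/TS pac-learns $\mathcal C^{1}_{T,\mathcal O}(n)$ with sample complexity $\frac1\epsilon\left(n\ln2+\ln\frac1\delta\right)$.*

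**Proof:** By Lemma 1(a), the only structure of a positive example is one of $R_1,\dots,R_k$. The output is therefore consistent, and is one of the at most $2^n$ subsets of these rules. By (1), the run fails with probability at most $2^ne^{-\epsilon m}$. ■

**Theorem 2** *Let $T$ have $r$ clauses, and put $d=2n\ln(3r+3)$. For every $\mathcal O$, A-EBL pac-learns $\mathcal C^{\exists}_{T,\mathcal O}(n)$ with sample complexity*

$$m_0=\frac2\epsilon\left(d\ln\frac{2d}\epsilon+\ln\frac2\delta\right).$$

**Proof:** Suppose that A-EBL adds $R$, and the number of uncovered positive examples falls from $u\ge1$ to $u'$. Lemma 2 and $u\ge(1+u)/2$ give

$$1+u'\le(1+u)\left(1-\frac{|R|}{2n}\right)\le(1+u)\,e^{-|R|/(2n)}.$$

By the choice of $d$, it follows that

$$(1+u)^{-d}\le(3r+3)^{-|R|}\,(1+u')^{-d}.\tag{2}$$

For each fixed hypothesis $G$, let $u_G$ be the number of positive examples that $G$ leaves uncovered, and define the random variable

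$$Z_G=\begin{cases}(1+u_G)^{-d}&\text{if the run fails and }H=G\text{ at some point in it,}\\[2pt]0&\text{otherwise.}\end{cases}$$

Let $W=\sup_G\mathbb E Z_G$, and note that $W\le1$.

A run that reaches $G$ either returns $G$ or adds some rule $R$. Hence, by (2), every run satisfies

$$Z_G\le\mathbf 1[\text{the run fails and returns }G]+\sum_R(3r+3)^{-|R|}\,Z_{G\cup\{R\}},$$

where the sum is over all rules. Take expectations, and then the supremum over $G$. By (1) and Lemma 1(b),

$$W\le e^{-\epsilon m}+W\sum_{s\ge1}\frac{(r+1)^s}{(3r+3)^s}=e^{-\epsilon m}+\frac W2.\tag{3}$$

Thus $W\le2e^{-\epsilon m}$. Every run starts at $\emptyset$, so every failing run has $Z_\emptyset\ge(1+m)^{-d}$. Therefore

$$\Pr[\text{the run fails}]\le(1+m)^d\,W\le2(1+m)^de^{-\epsilon m}.$$

Finally, $1+m\le\frac{2d}\epsilon\left(1+\frac{\epsilon m}{2d}\right)\le\frac{2d}\epsilon\,e^{\epsilon m/(2d)}$. So the failure probability is at most $2(2d/\epsilon)^de^{-\epsilon m/2}$, which is less than $\delta$ when $m>m_0$. ■

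### 3.3. Discussion

Since $d=O(n\log r)$,[3] Theorem 2 gives

$$m_0=O\left(\frac1\epsilon\log\frac1\delta+\frac{n\log r}\epsilon\log\frac{n\log r}\epsilon\right).$$

This implies Cohen's Theorem 4, for the same algorithm and the same concept class. For a fixed theory, the bounds of Theorems 1 and 2 differ by a factor of $O(\log(n/\epsilon))$, which recovers his comparison of the two algorithms.

Table 1 compares the proof with the Kearns-Vazirani route as it would apply to A-EBL. Both need Lemma 1, Lemma 2, inequality (1), and the closing arithmetic.

*Table 1.* What each proof needs beyond the shared ingredients.

| Step | Occam route | This paper |
|---|---|---|
| Size of the output | Accumulate Lemma 2 over the run, using harmonic numbers or treating the last rule separately | Not needed |
| Hypothesis class | Encode and count all sets of rules of total size at most $n(1+\ln m)$ | Not needed |
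| Failure probability | Union bound over that class | Inequality (3), a weighted union bound over the next rule |

The Occam route is already elementary, and it too removes one logarithm from Cohen's bound. The gain over it is a modest one, and lies in the proof rather than the rate: two intermediate results disappear, and only one pass through the loop is examined.

## 4. Related work

### 4.1. Other research in EBL

The algorithms and concept classes are due to Cohen (1992). So are the two observations proved in Lemma 1: part (a) underlies his implementation, and part (b) is the single-tree case of his encoding. Cohen (1994) replaces set covering by a perceptron-style method and analyzes that different algorithm by mistake bounds.

### 4.2. Research in set covering and learning theory

The averaging in Lemma 2 comes from the classical analysis of greedy set cover (Johnson, 1974; Lovász, 1975; Chvátal, 1979), surveyed by Young (2008). Haussler (1988) applied greedy covering in the learning model of Valiant (1984). Kearns and Vazirani (1994) analyze his algorithm using the Occam's razor of Blumer et al. (1987), which is also the argument behind (1) and Theorem 1. Recent work, such as ten Cate (2026), still passes from the approximation ratio to an Occam theorem.

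The weights in our proof also have precedents. Weighting descriptions exponentially in their length, as in Kraft's inequality, is the basis of the weighted Occam bound (see McAllester, 2013). Expanding our recursion repeatedly would give a bound of that kind. Choosing a potential whose decrease pays for the number of branches is standard in the analysis of branching algorithms (Fomin & Kratsch, 2010). The contribution here is to apply such a potential to the failure probability itself, so that (3) completes the argument in one step. We know of no earlier analysis of a covering learner in this form.

## 5. Further work

Inequality (1) and Lemma 2 both rely on correctly labeled examples. It would be useful to have an equally short recursion for a variant of A-EBL that tolerates noise. We have also not determined whether A-EBL needs the remaining factor $\ln(2d/\epsilon)$.

## 6. Conclusion

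Each rule that A-EBL adds makes enough progress to outweigh the number of ways in which it could have been chosen. This fact gives a linear inequality for a weighted failure probability, and Cohen's convergence theorem follows by solving it.

## Notes

1. This is the only place where the form of $\mathcal O$ matters. The results hold for any other operationality criterion that satisfies Lemma 1(a), which Cohen (1992, Section 2.6) uses as his membership test.
2. If ties are broken at random, probabilities and expectations include that randomness. The proofs are also unchanged if repeated examples, or examples with the same set of structures, are counted only once, as in Cohen's implementation.
3. As usual, logarithms inside $O(\cdot)$ are taken to be at least 1.

## References

Blumer, A., Ehrenfeucht, A., Haussler, D. & Warmuth, M. (1987). Occam's razor. *Information Processing Letters*, 24, 377–380.

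Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4, 233–235.

Cohen, W. (1992). Abductive explanation-based learning: A solution to the multiple inconsistent explanation problem. *Machine Learning*, 8, 167–219.

Cohen, W. (1994). Incremental abductive EBL. *Machine Learning*, 15.

Fomin, F. & Kratsch, D. (2010). *Exact exponential algorithms.* Springer.

Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36, 177–221.

Johnson, D.S. (1974). Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9, 256–278.

Kearns, M. & Vazirani, U. (1994). *An introduction to computational learning theory.* MIT Press.

Lovász, L. (1975). On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13, 383–390.

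McAllester, D. (2013). A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118.

ten Cate, B. (2026). Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961.

Valiant, L.G. (1984). A theory of the learnable. *Communications of the ACM*, 27, 1134–1142.

Young, N. (2008). Greedy set-cover algorithms. In *Encyclopedia of algorithms.* Springer.
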